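# How the Seed Graph Determines the Rate of Graph-Guided Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banding estimates a covariance matrix from about $\log p$ observations when the $p$ variables lie on a line or lattice and dependence decays with distance. We determine what happens when the variables lie on an arbitrary known graph. The answer is governed by the value of a semidefinite program, which we call the *taper volume* of the graph. For covariance matrices whose operator-norm distance to the $b$-banded matrices decays polynomially in $b$, the taper volume gives the minimax rate for every graph, dimension and sample size. The upper and lower bounds agree up to constants on vertex-transitive graphs and up to a factor $2^{O(\log^* n)}$ on all graphs, where $\log^*$ is the iterated logarithm. A single polynomial-time estimator attains the upper bound for all decay rates.

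For bounded degrees we obtain a necessary and sufficient condition for consistency, and we show that taper volumes are bounded exactly when the graphs have Yu's property A. Neighborhood sizes do not determine the answer: $n\gg\log p$ observations suffice on bounded-degree planar graphs, while expanders require $n\gg p$. On Ramanujan graphs even exponential decay can fail to help, and we find the exact threshold and rate.

## 1 Introduction

High-dimensional covariance estimation needs structure, and one of the most useful structures is a known distance between the variables. Existing theory treats two situations.

1. **The variables lie on a line or lattice, and the covariance matrix is approximately banded.** Consistency holds when $\log p=o(n)$ (Bickel and Levina, 2008). Minimax rates in operator norm and adaptive estimators are known (Cai, Zhang and Zhou, 2010; Cai and Yuan, 2012, 2016).
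2. **The variables lie on a general graph, and the covariance matrix is exactly banded.** Bien (2019) introduced estimators for this setting and bounded their Frobenius error by counting nonzero entries. That paper calls the graph the *seed graph*, and it closes by asking how properties of this graph control the intrinsic difficulty of estimation.

We answer that question for approximately banded matrices under operator-norm loss. Let $G$ be a connected graph on $[p]$ with shortest-path distance $d_G$. A matrix $A$, not necessarily symmetric, is *$b$-banded* if $A_{jk}=0$ whenever $d_G(j,k)>b$. Write
$$e_b(\Sigma)=\min\{\|\Sigma-A\|: A\text{ is $b$-banded}\}.$$

**Definition 1.** For a sequence $\varepsilon=(\varepsilon_b)_{b\ge0}$, the class of matrices **bandable with respect to $G$** and its minimax risk are
$$\mathcal U(G,\varepsilon)=\{\Sigma:\tfrac12I\preceq\Sigma\preceq2I,\ e_b(\Sigma)\le\varepsilon_b\text{ for all }b\},\qquad R_n(G,\varepsilon)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U(G,\varepsilon)}\mathbb E\|\hat\Sigma-\Sigma\|^2 .$$
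When $\varepsilon_b=(1+b)^{-\alpha}$ with $\alpha>0$, we write $R_n(G,\alpha)$.

This is the notion of approximation studied by Bickel and Lindner (2012), and it measures misspecification in the same norm as the loss. The usual bound on absolute row sums outside the band implies it, but that bound excludes basic models on graphs of exponential growth. For example, take $\Sigma_{jk}=\theta^{d_G(j,k)}$ on a large ball in the $(q+1)$-regular tree, with $1/q<\theta<1/\sqrt q$. This Markov field is well conditioned and $e_b(\Sigma)$ decays exponentially, yet its absolute row sums are unbounded.

On lattices, the rate balances the approximation error at bandwidth $b$ against the size of a ball of radius $b$. In general the ball size must be replaced by the taper volume. Some consequences follow.

- *Doubling and planar graphs:* the ball size gives the correct rate.
- *Expanders and supercritical Erdős–Rényi graphs:* polynomial bandability does not improve on the unstructured rate $\min\{1,p/n\}$.
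- *Small-world graphs:* the risk can follow the one-dimensional rate, stall on a plateau, and fall again only after $n$ exceeds $p$.

Section 2 defines the taper volume and the estimator and gives the general theory. Section 3 computes rates for particular graphs, and Section 4 discusses what remains open. Proofs are in the appendices.

Recent extensions of the lattice theory treat covariance operators (Al-Ghattas et al., 2024) and tensors (Sun, Chen and Qiu, 2026). Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) bound the stochastic error of a given mask. They do not address which masks a graph admits, or whether other estimators do better.

The work closest to our lower bound is in coarse geometry. Roe and Willett (2014) proved that a space of bounded geometry without property A (Yu, 2000) carries a *ghost*: a non-compact limit of banded operators whose entries vanish at infinity. The basic example comes from expanders (Higson, Lafforgue and Skandalis, 2002), and Li, Zhang and Zhu (2026) relate ghosts to Schur multipliers. From Roe and Willett we take the idea of building ghosts by functional calculus. Our main technical contribution is Theorem 3, a finite version of their theorem with the optimal column size and nearly optimal bandwidth.

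**Notation:** $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms. The largest Euclidean norm of a column is $\operatorname{col}(A)$, and $\circ$ is the entrywise product. $P_T$ is the coordinate projection onto $T$, and $A_T=P_TAP_T$. We put $\Pi=\mathbf 1\mathbf 1^\top/p$. The largest size of a ball of radius $b$ in $G$ is $\Delta_b$. The number of applications of $\log_2$ needed to bring $x$ to at most $1$ is $\log^*x$. Constants $c,C$ and those in $\lesssim,\asymp$ are absolute unless a dependence is indicated.

## 2 Graph-guided tapering

A tapering estimator multiplies the sample covariance matrix entrywise by a mask $M$. The mask should preserve banded matrices, should not inflate the remainder, and should let little noise through. The second requirement is measured by the Schur multiplier norm $\|M\|_S=\sup_{A\ne0}\|M\circ A\|/\|A\|$.

**Definition 2.** The **taper volume** of $G$ at bandwidth $b$ is
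$$V_G(b)=\min\Big\{\max_j\sum_kM_{jk}^2:\ M=M^\top,\ M_{jk}=1\text{ if }d_G(j,k)\le b,\ \|M\|_S\le2\Big\}.\tag{1}$$

The function $V=V_G$ is nondecreasing, $V(0)=1$, and $\Delta_b\le V(b)\le p$.

Let $M_b$ solve (1). Put $S=n^{-1}\sum_iX_iX_i^\top$ and $S_b=M_b\circ M_b\circ S$. Given a bound $\kappa$ on $\|\Sigma\|$ and a constant $x$, set
$$\lambda_b=x\kappa\left(\sqrt{\frac{V(b)+\log2p}{n}}+\frac{V(b)+\log2p}{n}\right).$$
We select the bandwidth by the method of Goldenshluger and Lepski (2011). With bandwidths ranging over $0,\dots,\operatorname{diam}(G)$, let $\hat b$ minimize
$$\operatorname{crit}(b)=\max_{b'\ge b}\big(\|S_b-S_{b'}\|-2\lambda_{b'}\big)_++2\lambda_b .$$
The *graph-guided tapering estimator* $\hat\Sigma$ is $S_{\hat b}$ with its eigenvalues clipped to $[0,\kappa]$.

### 2.1 Computation

For a probability vector $\mu$, let $D_\mu=\operatorname{diag}(\sqrt{\mu_j})$. For symmetric $M$, Haagerup's description of Schur multipliers (see Paulsen, 2002) takes the form
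$$\|M\|_S=\max_\mu\|D_\mu MD_\mu\|_*=\min\{\max_jR_{jj}:-R\preceq M\preceq R\}.\tag{2}$$
Appendix A recalls the short argument. Thus (1) is a semidefinite program with $O(p^2)$ variables. It does not involve the data, so it is solved once per graph and bandwidth.

### 2.2 Theory

We make one distributional assumption throughout.

**Assumption 1 (Gaussian data).** $X_1,\dots,X_n$ are independent $N(0,\Sigma)$ vectors, and $\|\Sigma\|\le\kappa$.

#### 2.2.1 Operator norm error

**Theorem 1.** *If $x$ is a sufficiently large absolute constant, then for every $G$, $n$ and $\Sigma$,*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim\min_{b\ge0}\left\{e_b(\Sigma)^2+\kappa^2\,\frac{V_G(b)+\log2p}{n}\right\}.$$

*Proof.* See Appendix A.

#### 2.2.2 The minimax rate

Our main result is that this bound is essentially unimprovable on each individual graph. Define
$$\phi_n(G)=\inf_{b\ge0}\left\{(1+b)^{-2\alpha}+\frac{V_G(b)}n\right\},\qquad r_n(G)=\min\left\{1,\ \phi_n(G)+\frac{\log2p}n\right\}.$$

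**Theorem 2.** *For every connected graph $G$, every $n\ge1$ and every $\alpha>0$,*
$$c_\alpha\,16^{-\alpha\log^*n}\,r_n(G)\le R_n(G,\alpha)\le C\,r_n(G).$$
*The estimator $\hat\Sigma$ with $\kappa=2$ attains the upper bound. If $G$ is vertex-transitive, the factor $16^{-\alpha\log^*n}$ can be omitted.*

*Proof.* See Appendix C.

The gap grows more slowly than any fixed iterate of the logarithm, and $\log^*n\le5$ for $n\le2^{65536}$. Precision finer than logarithmic is needed here. When $\log p\le\sqrt n$ and $n\le p$, Section 3 gives risk of order $(\log n)^{-2\alpha}$ on a complete binary tree and of order $1$ on an expander. A characterization up to logarithmic factors could not distinguish the two.

The lower bound rests on a deterministic statement. It says that a large taper volume is always witnessed by a nearly banded matrix with large norm and small columns.

**Theorem 3.** *Let $b\ge1$ and $K_b=4^{\log^*\Delta_b}$. There is a $p\times p$ matrix $N$ such that*
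$$\frac16\le\|N\|\le1,\qquad\operatorname{col}(N)^2\le\frac{C}{V_G(b)},\qquad e_\ell(N)\le C_\alpha\Big(\frac{K_b\,b}{1+\ell}\Big)^{\alpha}\quad\text{for all }\ell\ge0,\ \alpha>0 .$$
*If $G$ is vertex-transitive, one may take $K_b=1$.*

*Proof.* See Appendix B.

Changing the signs of the columns of $N$ preserves all three properties. Each sign takes about $V_G(b)$ observations to learn, and failing to learn them produces an error of the order of $\|N\|$.

#### 2.2.3 Consistency and property A

Because $K_b$ depends only on $\Delta_b$, the condition for consistency has no gap when degrees are bounded.

**Corollary 1.** *Let $G_n$ have $p_n$ vertices and uniformly bounded degrees. Then $R_n(G_n,\alpha)\to0$ if and only if*
$$\log 2p_n=o(n)\quad\text{and}\quad V_{G_n}(b)=o(n)\ \text{ for every fixed }b.$$
*In that case $\hat\Sigma$ is uniformly consistent on $\mathcal U(G_n,\varepsilon)$ for every fixed sequence $\varepsilon_b\to0$.*

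*Proof.* See Appendix C.

The condition does not involve $\alpha$. It is tied to a standard geometric property. A family $\mathcal G$ has *property A* if, for every $\eta>0$, there is a radius $r$ for which the following holds. Each $G\in\mathcal G$ carries probability vectors $m_j$, supported within distance $r$ of $j$, with $\|m_j-m_k\|_1\le\eta$ for adjacent $j,k$.

**Theorem 4.** *For a family $\mathcal G$ of finite connected graphs with uniformly bounded degrees, the following are equivalent:*

1. *$\mathcal G$ has property A;*
2. *$\sup_{G\in\mathcal G}V_G(b)<\infty$ for every $b$;*
3. *$\sup_{G\in\mathcal G}\phi_n(G)\to0$ as $n\to\infty$.*

*Proof.* See Appendix D.

So property A is exactly what makes the graph-dependent part of the rate vanish uniformly in the dimension. On such families, Bickel and Levina's condition $\log p=o(n)$ is necessary and sufficient for consistency.

## 3 Rates on particular seed graphs

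Call a random partition of $[p]$ *$b$-padded* if each ball of radius $b$ lies within a single part with probability at least $1/2$. Let $W(b)$ be the least $m$ for which some $b$-padded partition has all parts of size at most $m$.

Such partitions also handle a weaker assumption of mixing type. Let $\mathcal U'(G,\varepsilon)\supseteq\mathcal U(G,\varepsilon)$ be defined as in Definition 1, with $e_b$ replaced by
$$\rho_b(\Sigma)=\max\{\|P_T\Sigma P_{T'}\|:d_G(T,T')>b\}\le e_b(\Sigma).$$

**Proposition 1.** *We have $V(b)\le2W(b)$. The minimax risk over $\mathcal U'(G,\varepsilon)$ is at most $C\inf_b\{\varepsilon_b^2+(W(b)+\log2p)/n\}$.*

*Proof.* See Appendix D.

The second statement is a quantitative relative of the theorem of Špakula and Zhang (2020) on quasi-local operators.

### 3.1 Ball sizes and the small world phenomenon

**Theorem 5.** *The following rates hold over both $\mathcal U$ and $\mathcal U'$.*

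(a) *Suppose $G$ has bounded doubling constant or excludes a fixed minor. Then, with constants depending on $\alpha$ and on that bound or minor,*
$$R_n(G,\alpha)\asymp\min\left\{1,\ \frac{\log2p}n+\inf_{b\ge0}\Big[(1+b)^{-2\alpha}+\frac{\Delta_b}n\Big]\right\}.$$

(b) *Let $G_0$ be $d$-regular, $d\ge3$, with Laplacian spectral gap at least $\gamma>0$. Form $G$ by replacing each edge of $G_0$ with a path of $L\ge1$ edges. Then, with constants depending on $\alpha,d,\gamma$,*
$$R_n(G,\alpha)\asymp\min\left\{1,\ \frac pn,\ \frac{\log2p}n+n^{-2\alpha/(2\alpha+1)}+L^{-2\alpha}\right\}.$$

*Proof.* See Appendix E.

On a $d$-dimensional cubic lattice, part (a) gives the known exponent $2\alpha/(2\alpha+d)$ over a larger class.

Part (b) describes a graph that is one-dimensional at short range and well connected at long range. Its balls of radius $b\le L$ are comparable in size to those of a path. Its risk nevertheless stays at least of order $L^{-2\alpha}$ until $n$ reaches $pL^{2\alpha}$.

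The case $L=1$ is an expander, with rate $\min\{1,p/n\}$. The same proof applies to any graph containing a bounded-degree expander on a fixed fraction of its vertices. With high probability, this includes the giant component of an Erdős–Rényi graph with fixed mean degree greater than $1$ (Krivelevich, 2018).

### 3.2 Exponential decay

One might hope that faster decay restores consistency on expanders. It does so only beyond a threshold.

**Theorem 6.** *Let $G$ be $(q+1)$-regular, $q\ge2$, with all adjacency eigenvalues but the largest in $[-2\sqrt q,2\sqrt q]$. Let $\varepsilon_b=q^{-\beta b}$ with $\beta>0$. Then, with constants depending on $q$ and $\beta$,*
$$R_n(G,\varepsilon)\asymp\begin{cases}\min\{1,\,p/n\},&\beta\le1/2,\\[2pt] \min\big\{1,\ p/n,\ n^{-1+1/(2\beta)}+n^{-1}\log2p\big\},&\beta>1/2.\end{cases}$$

*Proof.* See Appendix E.

At $\beta=1/2$, the sample size needed for consistency jumps between orders $p$ and $\log p$. Above the threshold the rate is still polynomially slower than $n^{-2\beta/(2\beta+1)}$, the rate suggested by ball sizes.

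## 4 Discussion

The taper volume separates seed graphs that neighborhood counts cannot. A regular tree and an expander of large girth have identical small balls, but approximate bandedness is useful on the first and can be useless on the second. Since $V_G$ can be computed before any data are collected, it tells a practitioner what a proposed seed graph can deliver.

Three questions remain. We do not know whether the factor $16^{-\alpha\log^*n}$ is needed for any graph; it enters only through Lemma 3. Our upper bound uses Gaussianity. Finally, for exponential decay we have determined the rate only on Ramanujan graphs.

## Appendix A. Proof of Theorem 1 (operator norm error)

We first verify (2). For positive $\mu$,
$$\|D_\mu MD_\mu\|_*=\inf\Big\{\sum_j\mu_jR_{jj}:-R\preceq M\preceq R\Big\},\tag{3}$$
with the infimum attained at $D_\mu RD_\mu=|D_\mu MD_\mu|$. The identity extends to all $\mu$ by approximation. The minimax theorem then gives the second equality in (2).

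Gram vectors of $(R\pm M)/2$ give $M_{jk}=\langle a_j,a'_k\rangle$ with $\|a_j\|^2=\|a_j'\|^2=R_{jj}$. Hence $\|M\|_S\le\max_jR_{jj}$, even over complex matrices. Conversely, $A=\operatorname{sign}(D_\mu MD_\mu)$ and $u=\sqrt\mu$ give $u^\top(M\circ A)u=\|D_\mu MD_\mu\|_*$. This proves (2).

The next lemma combines the decoupling used by Levina and Vershynin (2012) with the moment comparison of Bandeira and van Handel (2016).

**Lemma 1.** *Let $M$ be symmetric, with $|M_{jk}|\le1$ and $\max_j\sum_k|M_{jk}|\le m$, where $m\ge1$. For every integer $q\ge\log2p$,*
$$\big(\mathbb E\|M\circ(S-\Sigma)\|^{2q}\big)^{1/2q}\lesssim\|\Sigma\|\left(\sqrt{\frac{m+q}n}+\frac{m+q}n\right).$$

*Proof.* Assume $\|\Sigma\|=1$. Let $X$ be the $n\times p$ data matrix and $X'$ an independent copy. Then $Y=(X+X')/\sqrt2$ and $Y'=(X-X')/\sqrt2$ are independent copies of $X$, and
$$X^\top X-X'^\top X'=Y^\top Y'+Y'^\top Y.$$
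Adding independent $N(0,I-\Sigma)$ rows turns $Y,Y'$ into standard Gaussian matrices $Z,Z'$. By Jensen's inequality, the quantity to be bounded is at most $(2/n)(\mathbb E\|Q\|^{2q})^{1/2q}$, where $Q=M\circ(Z^\top Z')$.

Write $z_j,z'_k$ for the columns of $Z,Z'$. With $j_{q+1}=j_1$,
$$\mathbb E\operatorname{tr}(QQ^\top)^q=\sum_{j,k\in[p]^q}\ \prod_{i=1}^qM_{j_ik_i}M_{j_{i+1}k_i}\ \mathbb E\prod_{i=1}^q\langle z_{j_i},z'_{k_i}\rangle\langle z_{j_{i+1}},z'_{k_i}\rangle .$$
Each expectation is nonnegative. It depends only on the pattern of equalities among the $j$'s and among the $k$'s.

Fix a pattern with $a$ distinct $j$'s and $a'$ distinct $k$'s. It defines a connected bipartite graph on $a+a'$ vertices. Keep one factor of $|M|$ for each edge of a spanning tree and bound the others by $1$. Summing from the leaves inward shows that the pattern has total weight at most $pm^{a+a'-1}$.

Let $r=\lceil m\rceil+q$ and $Q_0=Z_0^\top Z_0'$, with $Z_0,Z_0'$ independent $n\times r$ standard Gaussian matrices. In the expansion for $Q_0$, the same pattern occurs at least $m^{a+a'}$ times. Therefore
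$$\mathbb E\|Q\|^{2q}\le\frac pm\,\mathbb E\operatorname{tr}(Q_0Q_0^\top)^q\le p(q+2)\,\mathbb E\|Q_0\|^{2q}.$$
Now $\|Q_0\|\le\|Z_0\|\,\|PZ_0'\|$, where $P$ projects onto the column span of $Z_0$ and has rank at most $r$. Standard Gaussian norm bounds give $(\mathbb E\|Q_0\|^{2q})^{1/2q}\lesssim(\sqrt n+\sqrt r)\sqrt r$. Since $(p(q+2))^{1/2q}\lesssim1$, the lemma follows. ∎

*Proof of Theorem 1.* The mask $M_b\circ M_b$ equals $1$ on the band. Its entries and its Schur norm are at most $4$, and its row sums are at most $V(b)$. Hence
$$\|S_b-\Sigma\|\le5e_b(\Sigma)+\lambda_b+\zeta,\qquad\zeta=\max_b\big(\|M_b\circ M_b\circ(S-\Sigma)\|-\lambda_b\big)_+ .$$
Apply Lemma 1 with $q=\lceil\log2p+u\rceil$, then Markov's inequality and a union bound over at most $p$ bandwidths. For large $x$, this gives $\zeta\le C\kappa(\sqrt{u/n}+u/n)$ with probability at least $1-e^{-u}$. Thus $\mathbb E\zeta^2\lesssim\kappa^2/n$.

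As $e_b$ is nonincreasing and $\lambda_b$ is nondecreasing, $\operatorname{crit}(b)\le10e_b(\Sigma)+2\lambda_b+2\zeta$. For any two bandwidths, $\|S_b-S_{b'}\|\le\operatorname{crit}(b)+\operatorname{crit}(b')$. So for every $b$,
$$\|S_{\hat b}-\Sigma\|\le2\operatorname{crit}(b)+\|S_b-\Sigma\|\le25e_b(\Sigma)+5\lambda_b+5\zeta .$$
By Weyl's inequality, clipping at most doubles the error. It also caps the error at $\kappa$, which lets us drop the second term of $\lambda_b$. ∎

## Appendix B. Proof of Theorem 3 (nearly banded matrices with small columns)

Write $V=V_G(b)$. Duality first produces a banded matrix $B$ with few large eigenvalues. A smooth function of $B$ supported near the top of its spectrum then has small columns on average. Its norm, however, may be carried entirely by a few large columns. We overcome this by restricting $B$ to a set on which its leading eigenvector can be made flat by moving mass a short distance.

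### B.1 A banded matrix with few large eigenvalues

**Lemma 2.** *There is a symmetric $b$-banded matrix $B$ with $\|B\|=\lambda_{\max}(B)=1$ such that, for every $T\subseteq[p]$, at most $64|T|/V$ eigenvalues of $B_T$ are $\ge3/4$. If $G$ is vertex-transitive, $B$ can be taken invariant under all automorphisms.*

*Proof.* Put $\lambda=4/\sqrt V$. On symmetric matrices, define the norm
$$\Psi(X)=\|X\|_*+\lambda\sum_k\|X_{\cdot k}\|.$$
Let $\mathcal M$ be the set of symmetric matrices equal to $1$ on the band, and let $\Phi(M,\mu)=\Psi(D_\mu MD_\mu)$.

The function $\Phi$ is continuous and convex in $M$. It is also concave in $\mu$. For the first term this follows from (3). Each column norm $(\mu_k\sum_j\mu_jM_{jk}^2)^{1/2}$ is a geometric mean of nonnegative linear functions.

We claim that $\max_\mu\Phi(M,\mu)\ge2$ for every $M\in\mathcal M$. If $\|M\|_S>2$, this follows from (2). Otherwise some row $j$ has Euclidean norm $m\ge\sqrt V$. Taking $\mu_k=\frac121\{k=j\}+M_{jk}^2/(2m^2)$ gives
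$$\Phi(M,\mu)\ge\lambda\sum_k\sqrt{\mu_j\mu_k}\,|M_{jk}|\ge\lambda m/2\ge2 .$$
By Sion's minimax theorem, a single $\mu$ satisfies $\Phi(M,\mu)\ge2$ for all $M\in\mathcal M$.

Work on the support of $\mu$, and let $u=\sqrt\mu$. Every symmetric matrix that agrees with $uu^\top$ on the band has $\Psi$-norm at least $2$. By the Hahn–Banach theorem, there is a symmetric $b$-banded $A$ in the dual unit ball with $u^\top Au\ge2$. Membership in that ball means
$$A=E+\tfrac12(Y+Y^\top),\qquad E=E^\top,\quad\|E\|\le1,\quad\operatorname{col}(Y)\le\lambda .$$
Extend these matrices by zero. Let $B=\pm A/\|A\|$, with the sign chosen so that $\lambda_{\max}(B)=1$.

Since $\|A\|\ge2$, we have $B_T=E'+Y'$ with $\|E'\|\le1/2$ and $\|Y'\|_F^2\le4|T|/V$. A unit eigenvector $w$ of $B_T$ with eigenvalue at least $3/4$ has $w^\top Y'w\ge1/4$. Summing squares over orthonormal eigenvectors gives the count.

If $G$ is vertex-transitive, then $\inf_M\Phi(M,\mu)$ is concave and invariant, so $\mu$ can be taken uniform. We then average $A$ over the automorphisms. ∎

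### B.2 A labeling that is locally constant at most vertices

Let $H$ be a finite connected graph, and write $\Gamma_\rho(x)$ for its ball of radius $\rho$ about $x$. For an integer-valued function $h$, define the interval
$$I_\rho(x)=\Big[\min_{\Gamma_\rho(x)}h,\ \max_{\Gamma_\rho(x)}h\Big].$$
For a labeling $t$ of the vertices, let $\partial t$ be the set of vertices that have a neighbor with a different label.

The recursion below is in the spirit of Cole and Vishkin (1986) and of the private interior point algorithm of Bun et al. (2015).

**Lemma 3.** *Suppose $|h(x)-h(y)|\le\Lambda$ on every edge, where $\Lambda\ge1$ is an integer. Let $K=1280\cdot4^{\log^*(256\Lambda)}$. For every probability measure $\mu$ on the vertices, there is an integer labeling $t$ with $t(x)\in I_K(x)$ for all $x$ and $\mu(\partial t)\le1/64$.*

*Proof.* *Step 1: choosing from short lists.* Suppose each $x$ has an ordered list of at most three integers, at least one of which lies in $I_r(x)$. For $\rho\ge r$, let $t_\rho(x)$ be the first entry that lies in $I_\rho(x)$. Its position in the list is nonincreasing in $\rho$, so it changes at most twice.

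Adjacent $x,y$ satisfy $I_{\rho-1}(x)\subseteq I_\rho(y)\subseteq I_{\rho+1}(x)$. Suppose all neighbors of $x$ share its list, and $\rho>r$. Then $x\in\partial t_\rho$ forces $t_{\rho-1}(x)\ne t_{\rho+1}(x)$, which happens for at most four values of $\rho$. By averaging, some $\rho\in\{r+1,\dots,r+k\}$ satisfies
$$\mu(\partial t_\rho)\le\mu\{x:\text{some neighbor has a different list}\}+4/k.\tag{4}$$

*Step 2: bounded range.* Let $L_0=2$, $L_{i+1}=2^{L_i}-1$ and $k_i=1280\cdot4^i$. We prove by induction that every $h$ with values in $\{1,\dots,L_i\}$ admits a labeling with $t(x)\in I_{k_i}(x)$ and
$$\mu(\partial t)\le\frac4{k_0}+\sum_{i'<i}\frac4{k_{i'}}<\frac1{128}.$$
No Lipschitz condition is used in this step. For $i=0$, apply (4) with the list $(1,2)$, $r=0$ and $k=k_0$.

Now let $h$ take values in $\{1,\dots,L_{i+1}\}$. For an interval $I$ in this range, let $\operatorname{val}I$ be the largest $s$ such that $I$ contains a multiple of $2^s$. The function $g(x)=1+\operatorname{val}I_{k_i+1}(x)$ takes values in $\{1,\dots,L_i\}$. Apply the induction hypothesis to $g$, and call the resulting labeling $1+s(x)$.

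For $y\in\Gamma_{k_i}(x)$ we have $I_1(x)\subseteq I_{k_i+1}(y)\subseteq I_{2k_i+1}(x)$. Hence
$$\operatorname{val}I_1(x)\le s(x)\le\operatorname{val}I_{2k_i+1}(x).\tag{5}$$
With $s=s(x)$ and $z=2^{s+1}\lfloor h(x)/2^{s+1}\rfloor$, give $x$ the list $(z,\ z+2^s,\ z+2^{s+1})$.

By the right inequality in (5), $I_{2k_i+1}(x)$ contains both $h(x)$ and a multiple of $2^s$. It therefore contains an entry of the list. By the left inequality, $I_1(x)$ contains no multiple of $2^{s+1}$. So if $x\notin\partial s$, all its neighbors have the same $s$ and $z$, and hence the same list.

Apply (4) with $r=2k_i+1$ and $k=k_i$. Since $3k_i+1\le k_{i+1}$, the induction is complete.

*Step 3: general range.* Cut the integers into windows of $L=256\Lambda$ consecutive values. By averaging over shifts, we can arrange that $[h(x)-\Lambda,h(x)+\Lambda]$ lies within one window for all $x$ outside a set of measure at most $1/128$.

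Since $L_{i+1}-1\ge2^{L_i-1}$, we have $L_i\ge L$ for $i=\log^*L$. For each window $w$, apply Step 2 to $h$ clipped to $w$, with $\mu$ conditioned on $h^{-1}(w)$. If that set is null, use any measure. Give each $x\in h^{-1}(w)$ the label so obtained. For such $x$, clipping replaces $I_K(x)$ by $I_K(x)\cap w$, so the label lies in $I_K(x)$. The boundary has measure at most $1/128+1/128$. ∎

### B.3 Construction of $N$

Fix a smooth $f:[-1,1]\to[0,1]$ that vanishes on $[-1,3/4]$ and equals $1$ on $[7/8,1]$. By Jackson's theorem, polynomials of degree $k$ approximate $f$ uniformly within $C_\alpha(1+k)^{-\alpha}$. A degree-$k$ polynomial in $B_T$ is $kb$-banded. So for every $T$, the matrix $F=f(B_T)$ satisfies
$$\|F\|\le1,\qquad\|F\|_F^2\le\frac{64|T|}V,\qquad e_\ell(F)\le C_\alpha\Big(\frac b{1+\ell}\Big)^\alpha .\tag{6}$$

If $G$ is vertex-transitive, take $N=f(B)$. It has norm $1$ and all its columns have equal length, so (6) finishes the proof.

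In general, let $v$ be a unit vector with $Bv=v$, and put $\mu(x)=v_x^2$. Let $H=G^b$ be the graph joining vertices within distance $b$. All balls $\Gamma_\rho$ below refer to $H$. Take $K$ from Lemma 3 with $\Lambda=\lceil\log_2(2\Delta_b)\rceil$, so that $K\lesssim K_b$.

*Step 1: spreading the mass.* Consider all $\pi(x,y)\ge0$ with $\sum_y\pi(x,y)=\mu(x)$ and $\pi(x,y)=0$ for $y\notin\Gamma_{2K}(x)$. Choose one that minimizes $\sum_y\nu_0(y)^2$, where $\nu_0(y)=\sum_x\pi(x,y)$. Optimality gives
$$\pi(x,y)>0\ \Longrightarrow\ \nu_0(y)=\min_{\Gamma_{2K}(x)}\nu_0 .\tag{7}$$
Define
$$\nu(x)=\max_y\nu_0(y)(2\Delta_b)^{-d_H(x,y)},\qquad h(x)=\Big\lfloor\log_2\min_{\Gamma_K(x)}\nu\Big\rfloor .$$
Then $\nu\ge\nu_0$ and $\nu>0$. Since $|\Gamma_\rho(y)|\le\Delta_b^\rho$, we have $\sum_x\nu(x)\le2$. Along an edge of $H$, $\log_2\nu$ changes by at most $\Lambda$, and hence so does $h$.

Let $t$ be the labeling from Lemma 3. Every $y\in\Gamma_K(x)$ has $h(y)\le\log_2\nu(x)$. The least of these values is $\lfloor\log_2\min_{\Gamma_{2K}(x)}\nu\rfloor$. Therefore
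$$2^{t(x)}\le\nu(x)\qquad\text{and}\qquad\min_{\Gamma_{2K}(x)}\nu_0<2^{t(x)+1}.\tag{8}$$

*Step 2: choosing one label.* Let $T_i=\{x:t(x)=i\}$ and $v^{(i)}=P_{T_i}v$. The matrix $B-\sum_iB_{T_i}$ has norm at most $2$ and is supported on $\partial t\times\partial t$. Hence
$$\sum_i\langle v^{(i)},(I-B)v^{(i)}\rangle\le2\mu(\partial t)\le\tfrac1{32}.$$
By (8), $\sum_i2^i|T_i|\le2$. Together these give
$$\sum_i\Big[\langle v^{(i)},(I-B)v^{(i)}\rangle+\tfrac1{64}2^i|T_i|\Big]\le\tfrac1{16}\sum_i\|v^{(i)}\|^2 .$$
All terms are nonnegative. So for some nonempty $T=T_i$, the vector $\xi=v^{(i)}$ is nonzero and
$$\langle\xi,(I-B_T)\xi\rangle\le\tfrac1{16}\|\xi\|^2,\qquad2^i|T|\le4\|\xi\|^2 .\tag{9}$$
By Markov's inequality, at least half the spectral mass of $\xi$ for $B_T$ lies in $[7/8,1]$. Thus $F=f(B_T)$ satisfies $\|F\xi\|\ge\|\xi\|/\sqrt2$.

*Step 3: flattening $\xi$.* Put $\tau=2^{i+1}$. By (7) and (8), vertices of $T$ send mass only to vertices with $\nu_0<\tau$. So every $T'\subseteq T$ satisfies
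$$\mu(T')\le\tau\,\Big|\bigcup_{x\in T'}\Gamma_{2K}(x)\Big| .$$
Call $x\in T$ *heavy* if $\mu(x)\ge\tau$, and *light* otherwise. By Hall's theorem, the heavy vertices can be assigned disjoint sets $Y_x\subseteq\Gamma_{2K}(x)$ with $|Y_x|=\lfloor\mu(x)/\tau\rfloor$. For light $x$, let $Y_x=\{x\}$. In both cases $\mu(x)/|Y_x|\le2\tau$.

For one of the two groups, heavy or light, the restriction $\xi'$ of $\xi$ to that group satisfies $\|F\xi'\|\ge\|\xi\|/3$. For $x$ in this group, let row $x$ of $U$ be $|Y_x|^{-1/2}\mathbf 1_{Y_x}^\top$. Let all other rows be zero. The nonzero rows are orthonormal, and $U$ is $2Kb$-banded. By (9), the vector $\omega=U^\top\xi'$ satisfies
$$U\omega=\xi',\qquad\|\omega\|\le\|\xi\|,\qquad\max_y\omega_y^2\le2\tau\le16\|\xi\|^2/|T| .$$

*Step 4: deleting large columns.* Let $C_1=36\cdot1024$. Form $N$ from $FU$ by setting to zero each column whose squared norm exceeds $C_1/V$. By (6), there are at most $64|T|/C_1$ such columns. The restriction of $\omega$ to them has norm at most $\|\xi\|/6$. Hence
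$$\|N\omega\|\ge\|\xi\|/3-\|\xi\|/6,$$
and so $1/6\le\|N\|\le1$.

For $\ell\ge4Kb$, (6) gives $e_\ell(N)\le e_{\ell-2Kb}(F)\le C_\alpha(2b/(1+\ell))^\alpha$. For $\ell<4Kb$, we have $e_\ell(N)\le1\le(4Kb/(1+\ell))^\alpha$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1 (minimax rate)

The next lemma uses the methods of Le Cam and Assouad, as in Cai, Zhang and Zhou (2010).

**Lemma 4.** *For every $G$, $\varepsilon$ and $n$:*

(a) *$R_n(G,\varepsilon)\gtrsim\min\{1,n^{-1}\log2p\}$.*

(b) *If $\|N\|\le1$, $\operatorname{col}(N)^2\le1/n$ and $e_\ell(N)\le\varepsilon_\ell$ for all $\ell$, then $R_n(G,\varepsilon)\gtrsim\|N\|^2$.*

*Proof.* (a) Let $\theta^2=\min\{1/4,(\log2p)/(2n)\}$. Compare $\Sigma=I$ with the uniform mixture over the alternatives $I+\theta P_{\{j\}}$. The $\chi^2$ divergence of the mixture from the null is
$$p^{-1}\big[(1-\theta^2)^{-n/2}-1\big]\le(\sqrt{2p}-1)/p\le1/2.$$
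Le Cam's method gives $R_n\gtrsim\theta^2$.

(b) By (a), we may assume $\|N\|\ge2/\sqrt n$. Then $\|N-\operatorname{diag}N\|\ge\|N\|/2$. For a uniformly random set $J$, the mean of $P_JNP_{J^c}$ is $(N-\operatorname{diag}N)/4$. So some $N'=P_JNP_{J^c}$ has $\|N'\|\ge\|N\|/8$.

For $s\in\{\pm1\}^{p}$, put
$$\Sigma_s=I+\tfrac14\big(N'\operatorname{diag}(s)+\operatorname{diag}(s)N'^\top\big).$$
Its eigenvalues lie in $[3/4,5/4]$, and it belongs to $\mathcal U(G,\varepsilon)$. Changing one sign changes $\Sigma_s$ by at most $1/(2n)$ in squared Frobenius norm. The Kullback–Leibler divergence between the two sample laws is then at most
$$\frac n2\Big(\frac43\Big)^2\frac1{2n}=\frac49.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Let $w$ be a leading unit left singular vector of $N'$, and let $a=N'^\top w/4$. For $k\in J^c$ we have $(\Sigma_sw)_k=s_ka_k$. Averaging over $s$, any estimator $\tilde\Sigma$ satisfies
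$$\mathbb E\|\tilde\Sigma-\Sigma_s\|^2\ge\sum_{k\in J^c}\mathbb E\big((\tilde\Sigma w)_k-s_ka_k\big)^2\ge\tfrac12\|a\|^2=\tfrac1{32}\|N'\|^2 .\qquad∎$$

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and the cap $\|\hat\Sigma-\Sigma\|\le2$.

For $b\ge1$, multiply the matrix of Theorem 3 by $c_\alpha\min\{(K_bb)^{-\alpha},\sqrt{V(b)/n}\}$. Lemma 4(b) gives
$$R_n(G,\alpha)\ge c_\alpha\min\{(K_bb)^{-2\alpha},\ V(b)/n\}.\tag{10}$$
If $n=1$ or $\log2p\ge n$, Lemma 4(a) suffices. Otherwise $\log^*\Delta_b\le\log^*p\le\log^*n+2$.

Let $b$ be the least integer with $V(b)/n\ge(1+b)^{-2\alpha}$. Since $n>1$, we have $b\ge1$. Evaluating at $b-1$ shows that $\phi_n(G)\le2b^{-2\alpha}$. So (10) gives $R_n\ge c_\alpha K_b^{-2\alpha}\phi_n(G)$. Combining this with Lemma 4(a) proves both lower bounds. ∎

*Proof of Corollary 1.* Sufficiency and the final statement follow from Theorem 1, letting $n\to\infty$ and then $b\to\infty$. Necessity follows from Lemma 4(a) and (10), because $K_b$ is bounded for each fixed $b$. ∎

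## Appendix D. Proofs of Proposition 1 and Theorem 4 (partitions and property A)

*Proof of Proposition 1.* Take an optimal $b$-padded partition. Call $j$ *interior* if its ball of radius $b$ lies within its part. Let $T^\circ$ be the set of interior vertices of a part $T$. Define
$$M_{jk}=\mathbb P(k\text{ is in the part of }j\mid j\text{ is interior}).$$
This equals $1$ on the band. Let $D\succeq I/2$ be the diagonal matrix of the probabilities of being interior. Then
$$M\circ A=D^{-1}\mathbb E\sum_TP_{T^\circ}AP_T,$$
so $\|M\|_S\le2$. The matrix $\bar M=(M+M^\top)/2$ is therefore feasible in (1). Its entries lie in $[0,1]$ and its row sums are at most $2W(b)$. This gives $V(b)\le2W(b)$.

For the second statement, color the parts red or blue independently with equal probabilities. Let $J$ be the union of the interiors of the red parts, and $J'$ the union of the blue parts. Then $d_G(J,J')>b$, and
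$$\Sigma-M\circ\Sigma=D^{-1}\mathbb E\sum_{T\ne T'}P_{T^\circ}\Sigma P_{T'}=4D^{-1}\mathbb E\,P_J\Sigma P_{J'} .$$
So $\|\Sigma-\bar M\circ\Sigma\|\le8\rho_b(\Sigma)$. Apply Lemma 1 to $\bar M$, and clip the eigenvalues of $\bar M\circ S$ to $[0,2]$. ∎

*Proof of Theorem 4.* Condition 2 implies condition 3 by the definition of $\phi_n$. The converse follows from $\phi_n(G)\ge\min\{b^{-2\alpha},V_G(b)/n\}$ for $b\ge1$.

Suppose condition 1 holds. Draw $(Y_i,U_i)$ independently and uniformly from $[p]\times[0,1]$. Label $j$ by $Y_i$, where $i$ is the first index with $U_i<m_j(Y_i)$. Vertices $j,k$ get different labels with probability at most $\|m_j-m_k\|_1$. So a ball of radius $b$ is split with probability at most $b\Delta_b\eta$, which is at most $1/2$ for small $\eta$. Each part lies in a ball of radius $r$. Hence $V(b)\le2\Delta_r$, which gives condition 2.

For the converse we use Theorem 1.3 of Roe and Willett (2014): *a metric space $X$ of bounded geometry has property A if every operator on $\ell^2(X)$ that is a norm limit of banded operators, and whose entries tend to zero at infinity, is compact.*

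List the members of $\mathcal G$ up to isomorphism as $G_1,G_2,\dots$; the case of a finite list is trivial. Let $X$ be their disjoint union, with the distance from $G_i$ to the other components tending to infinity. Property A for $X$ implies it for $\mathcal G$, since for each $r$ all but finitely many components are more than $r$ from the rest.

Let $Q$ be an operator as in the quoted theorem. Choose a bounded $b$-banded $A$ with $\|Q-A\|\le\eta$. Let $M$ be block diagonal, with the mask $M_b\circ M_b$ of $G_i$ as its $i$th block. Then $\|M\|_S\le4$, and condition 2 bounds the row and column sums of $M$. By Schur's test, $M\circ Q$ is compact. The operator $A-M\circ A$ has finite rank. So $Q$ is within $5\eta$ of the compact operator $M\circ Q+A-M\circ A$. As $\eta$ is arbitrary, $Q$ is compact. ∎

## Appendix E. Proofs of Theorems 5 and 6 (particular graphs)

Constants here may depend on the parameters named in the theorems. For Theorem 5 we prove lower bounds over $\mathcal U$ and upper bounds over $\mathcal U'$.

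*Proof of Theorem 5(a).* Let $j$ be the center of a largest ball of radius $b\ge1$. Let $N$ have row $j$ equal to $\Delta_b^{-1/2}$ on that ball, and zeros elsewhere. It is $b$-banded and has norm $1$. Rescaling and applying Lemma 4(b) gives, on every graph,
$$R_n(G,\alpha)\gtrsim\min\{b^{-2\alpha},\Delta_b/n\}.\tag{11}$$
The lower bound follows by choosing $b$ as in the proof of Theorem 2.

The graphs in (a) have $b$-padded partitions with parts of diameter at most $Cb$. For doubling metrics this is due to Gupta, Krauthgamer and Lee (2003), and for excluded minors to Klein, Plotkin and Rao (1993); see also Fakcharoenphol and Talwar (2003). Thus $W(b)\le\Delta_{Cb}$, and Proposition 1 gives the upper bound. ∎

*Proof of Theorem 5(b).* Let $\delta(x)$ be the distance from $x$ to the nearest vertex of $G_0$. For $1\le b\le L/16$, cut the range of $\delta$ into randomly shifted windows of $4b$ integers. The connected components of their preimages form a $b$-padded partition with parts of size at most $8db$. Apply Proposition 1 with $b=\lfloor\min\{L/16,n^{1/(2\alpha+1)}\}\rfloor$, using $W(0)=1$ if $b=0$. Letting $b\to\infty$ instead gives $p/n$. This proves the upper bound.

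For the lower bound, let $g$ be a function on $G$, and let $\mathcal E$ be the sum of its squared differences along edges. By Cauchy–Schwarz on each path, the corresponding sum for $G_0$ is at most $L\mathcal E$. So $\sum_{x\in G_0}(g(x)-\bar g)^2\le L\mathcal E/\gamma$, where $\bar g$ is the mean over $G_0$. A second use of Cauchy–Schwarz gives $\sum_{x\in G}(g(x)-\bar g)^2\lesssim L^2\mathcal E$.

The nonzero Laplacian eigenvalues of $G$ thus lie in $[c/L^2,2d]$. Chebyshev polynomials in the Laplacian give
$$e_\ell(\Pi)\le2e^{-c\ell/L}\lesssim(L/(1+\ell))^\alpha.$$
Since $\operatorname{col}(\Pi)^2=1/p$, Lemma 4(b) yields $R_n\gtrsim\min\{L^{-2\alpha},p/n\}$. The other terms come from Lemma 4(a) and from (11) with $\Delta_b\ge\min\{b+1,p\}$. ∎

*Proof of Theorem 6.* The clipped sample covariance matrix has risk $\lesssim\min\{1,p/n\}$.

Let $A$ be the adjacency matrix and $\mathcal T_\ell$ the Chebyshev polynomial of degree $\ell$. Put
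$$N_\ell=\mathcal T_\ell\Big(\frac A{2\sqrt q}\Big)\Big/\mathcal T_\ell\Big(\frac{q+1}{2\sqrt q}\Big).$$
The denominator is $(q^{\ell/2}+q^{-\ell/2})/2$. So $N_\ell$ is $\ell$-banded, $\|N_\ell\|=1$, and $\|N_\ell-\Pi\|\le2q^{-\ell/2}$.

If $\beta\le1/2$, apply Lemma 4(b) to $\frac12\min\{1,\sqrt{p/n}\}\,\Pi$. This settles that case.

Now let $\beta>1/2$, and let $b$ be the least integer with $q^{2\beta b}\ge n$. We have $e_\ell(N_b)\le4q^{-\ell/2}$ for $\ell<b$, and $e_\ell(N_b)=0$ otherwise. Also $\operatorname{col}(N_b)\le p^{-1/2}+2q^{-b/2}$. So Lemma 4(b) applies to
$$\tfrac14\min\{q^{(1/2-\beta)b},\sqrt{p/n}\}\,N_b.$$
Together with Lemma 4(a), this gives the lower bound.

For the upper bound, take $M_{jk}=1\{d_G(j,k)\le b\}$. By Cauchy–Schwarz, $\|M\|_S^2\le\Delta_b\le3q^b$. By Lemma 1, the clipped estimator $M\circ S$ has risk at most a constant times
$$q^{(1-2\beta)b}+\frac{q^b+\log2p}n\lesssim n^{-1+1/(2\beta)}+\frac{\log2p}n.\qquad∎$$
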